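# Byzantine Robustness and Partial Participation Cost More Together: Full Gradients Cannot Be Rare

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance-reduced distributed methods compute full gradients in a fraction $p$ of their rounds and use sampled gradient differences in the rest. With Byzantine clients alone, or with client sampling alone, the number of rounds need only grow like $p^{-1/2}$. The guarantee of Malinovsky et al. (2023) for both together grows like $p^{-1}$. We prove that this loss is unavoidable when clients are anonymous or rarely return. For cohort size $C$, batch size $b$ and Byzantine fraction $\delta$, the minimax number of rounds needed to find an $\varepsilon$-stationary point is
$$\Theta\left(\frac1p+\frac{L\Delta}{\varepsilon^2}\left(1+\frac1{\sqrt{pCb}}+\frac{\beta}{p}\right)\right),$$
where $\beta=\delta/\sqrt b$ under individual smoothness and $\beta=\sqrt{\delta/b}$ under mean-squared smoothness. The lower bound uses a new family of functions on which Byzantine clients can make sampled differences carry no information. A new method attains the bound, even with one client per round.

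## 1 Introduction

Malinovsky et al. (2023) showed that clipping gradient differences lets a variance-reduced method survive rounds in which most sampled clients are Byzantine. Their method, Byz-VR-MARINA-PP, collects full gradients with probability $p$. We call such a round a *checkpoint*. In every other round, $C$ random clients report a gradient difference computed on $b$ samples.

Let $T=L\Delta/\varepsilon^2$, the order of the iteration count of gradient descent. Without compression and with identical local objectives, their Theorem 4.2, as refined in their Appendix E, gives
$$O\left(T\left(1+\frac1{\sqrt{pCb}}+\frac{\sqrt{\delta/b}}{p}\right)\right)\tag{1}$$
rounds, plus a term caused by cohorts with too many Byzantine members.

The factor $1/p$ looks removable. It is absent without Byzantine clients, and under full participation Rammal et al. (2024) replaced it by $1/\sqrt p$. It also matters. For fixed $\delta$ and $b$, bound (1) spends order $T$ checkpoints however small $p$ is, as many as gradient descent. *Can cheap rounds replace full gradients when clients are both sampled and untrusted?*

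**Our Contributions.** We answer this question up to constant factors.

- **A lower bound on checkpoints.** Every method needs $\Omega(\beta T)$ checkpoints if it ignores client identities or meets each client $O(1)$ times. This holds for any number of sampled rounds, even when all regular clients have the same data.
- **Optimality of (1).** Under mean-squared smoothness, none of the three terms in (1) can be improved in these settings. Robustness and sampling together are therefore strictly harder than either alone.
- **The remaining room for improvement.** Under individual smoothness, the assumption in the main text of Malinovsky et al., $\sqrt\delta$ can be replaced by $\delta$ and by nothing smaller. The extra term for Byzantine-heavy cohorts can be removed under both assumptions.

### 1.1 Related Work

**Byzantine robustness.** Byz-VR-MARINA-PP builds on Gorbunov et al. (2023). Allouah et al. (2024) and Otsuka et al. (2025) study client sampling with bounded-variance stochastic gradients, and Shi et al. (2025) prove lower bounds for that oracle.

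The closest impossibility result is due to Karimireddy et al. (2021): permutation-invariant methods using stochastic gradients have an error floor. Like ours, it uses indistinguishability under contamination (Huber, 1964). However, one exact gradient can separate two such instances. We need indistinguishability that survives many adaptively placed exact gradients.

**Non-convex lower bounds.** Our starting point is the chain construction of Carmon et al. (2020). We borrow Bernoulli noise from Arjevani et al. (2023) and weakly biased signs from Peng et al. (2026). Our term $T/\sqrt{pCb}$ is an analogue of their Byzantine-free bounds. Recursive hard functions also appear in recent low-dimensional lower bounds (Wu et al., 2026; Zhou et al., 2026; Ou et al., 2026). We use recursion to limit the number of candidate gradients at every point.

**Estimation.** The rate $\delta/\sqrt b$ appears in learning discrete distributions from untrusted batches (Qiao and Valiant, 2018). Nested and binary-tree gradient estimators were used by Zhou et al. (2018) and Asi et al. (2021).

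## 2 Preliminaries

There are $n$ clients. An unknown set of at most $\delta n$ of them, fixed before the run, is Byzantine, where $\delta\le1/4$. Regular client $i$ holds $f_i=\frac1m\sum_{j=1}^m f_{i,j}$ on $\mathbb R^d$. The objective $f$ is the average of the regular $f_i$, and $f(0)-\inf f\le\Delta$.

Unless stated otherwise, $f_i=f$ for all regular $i$, although the components may differ between clients. We assume $T=L\Delta/\varepsilon^2\ge1$ and $p\in(0,1]$.

**Assumptions.** We use one of two conditions, for all regular $i$ and all $x,y$. The first implies the second, and both make $f$ $L$-smooth.

**Assumption 2.1 (Individual smoothness).** $\|\nabla f_{i,j}(x)-\nabla f_{i,j}(y)\|\le L\|x-y\|$ for every $j$.

**Assumption 2.2 (Mean-squared smoothness).** $\frac1m\sum_j\|\nabla f_{i,j}(x)-\nabla f_{i,j}(y)\|^2\le L^2\|x-y\|^2$.

Put $\beta=\beta(\delta)=\delta/\sqrt b$ under the first and $\beta(\delta)=\sqrt{\delta/b}$ under the second.

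**Methods.** A method is any randomized procedure that adaptively runs rounds of two kinds and then outputs a point $\hat x$.

- In a *checkpoint*, it chooses $x$ and receives $\nabla f(x)$ exactly. A majority vote over all clients implements this.
- In a *sampled round*, it chooses $(x,y)$, and a fresh ordered cohort of $C$ clients is drawn uniformly without replacement. Each regular member draws $b$ independent uniform indices $j$ and sends the $b$ vectors $\nabla f_{i,j}(x)-\nabla f_{i,j}(y)$. Byzantine members are omniscient and send anything.

Memory and computation are unrestricted, and the server sees who sent each message. A method is *anonymous* if it ignores these identities, as Byz-VR-MARINA-PP does.

**Definition 2.3.** $K^*$ is the least $K$ for which some method with at most $K$ sampled rounds and at most $pK$ checkpoints guarantees $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$ for all $d$, $m$, instances and attacks.

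## 3 New Construction and New Method

### 3.1 Hard Functions with Few Candidate Gradients

Byzantine clients cannot erase honest messages. To hide the objective, they must add decoys for every message that any competing objective could produce. We therefore need exponentially many objectives whose gradients have very few possibilities at each point.

**Blocks and scores.** Fix $H=2^h$ and a hidden string $\sigma\in\{0,1\}^H$. A dyadic interval $I\subseteq[H]$ has *level* $\ell=\ell(I)$ if $|I|=2^\ell$. Its left and right halves are $I^-$ and $I^+$. A *label* of $I$ is a bit string of length $\max I$. The prefix $\sigma_I$ of $\sigma$ of that length is the *true* label, and the others are *false*.

Choose unit vectors $e_v$ with $\langle e_v,e_{v'}\rangle\le1/8$ for distinct strings of equal length. Normalized random sign vectors in dimension $O(H)$ suffice. The variable $x$ has one block $x_I$ per interval, so $d=O(H^2)$. Define
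$$w_\ell=3^{\ell/2},\qquad \rho_I=\sqrt{w_\ell^2+\|x_I\|^2},\qquad s_{I,v}=\frac{4\langle e_v,x_I\rangle-3\rho_I}{w_\ell},\qquad s_I=s_{I,\sigma_I}.$$
We call $s_{I,v}$ a *score*.

**Rewards.** Fix nondecreasing $C^\infty$ functions $\theta,\kappa,\varphi$ such that:

- $\theta=0$ on $(-\infty,0]$ and $\theta=1$ on $[1,\infty)$;
- $\kappa=0$ on $(-\infty,0]$, $\kappa'\ge2$ on $[1,3]$, and $\kappa=8$ on $[4,\infty)$;
- $\varphi=0$ on $(-\infty,-5]$, $\varphi'\ge2$ on $[-4,1]$, and $\varphi=14$ on $[2,\infty)$.

Define the cutoff $\chi_I=1-\sum_v\theta(s_{I,v}-1)$, which does not depend on $\sigma$, and the gate $\psi_I=\theta(s_I-2)$. Let $D_0=14$ and $D_\ell=2(D_{\ell-1}+8w_{\ell-1})+14w_\ell$. Set
$$W_I=V_{I^-}+\psi_{I^-}V_{I^+}+\psi_{I^+}w_\ell\varphi(s_I),\qquad V_I=\chi_IW_I+D_\ell\theta(s_I-1)+w_\ell\kappa(s_I),$$
with the conventions $V_{I^\pm}=0$ and $\psi_{I^\pm}=1$ for singletons. The hard function is
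$$F_\sigma=F_0-V_{[H]},\qquad F_0=\sum_I\rho_I .$$

A descent path solves the left half of $I$, which opens the right half. It then writes the discovered label into $x_I$. At that point $\chi_I$ switches off everything inside $I$, and the credit $D_\ell$ replaces the lost reward. The widths satisfy $2^{\ell/2}\ll w_\ell\ll2^\ell$, so this exchange costs little curvature and little function value.

**Expansion.** Put $\Gamma_{[H]}=1$, $\Gamma_{I^-}=\Gamma_I\chi_I$ and $\Gamma_{I^+}=\Gamma_I\chi_I\psi_{I^-}$. Unrolling the recursion gives
$$F_\sigma=F_0-\sum_Iu_{I,\sigma_I},\qquad u_{I,\sigma_I}=\Gamma_I\big[\chi_I\psi_{I^+}w_\ell\varphi(s_I)+D_\ell\theta(s_I-1)+w_\ell\kappa(s_I)\big].\tag{2}$$
The last expression depends on $\sigma$ only through $\sigma_I$, so it defines $u_{I,v}$ for every label $v$. The pair $(I,v)$ is *active* at $x$ if $u_{I,v}(x)\neq0$.

**Proposition 3.1.** There is a universal $c_1\ge1$ such that:

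(a) $F_\sigma(0)-\inf F_\sigma\le c_1H$.

(b) $\|\nabla^2u_{I,v}\|\le c_1(2/3)^{\ell(I)}$. The gradient and Hessian of $u_{I,v}$ vanish wherever $(I,v)$ is inactive.

(c) At every point, each interval has at most two active labels and each level has at most four active pairs.

(d) $\|\nabla F_\sigma(x)\|\ge1/8$ unless $s_{[H],\sigma}(x)\ge3$. For each $x$, this exception holds for at most one $\sigma$.

### 3.2 A Matching Method

Byz-VR-MARINA-PP adds up differences between consecutive iterates, so the bias of small cohorts accumulates at every step. We arrange the differences in a binary tree and estimate the longer ones from more clients.

Let $\mathrm{Est}(x,y;r)$ be the robust estimate of $\nabla f(x)-\nabla f(y)$ from $r$ sampled rounds given in Lemma C.1. Let $S$ be the power of two in $[1/p,2/p)$, and put $r_\ell=\lceil2^{\ell/2}+2^{3\ell/2}/\sqrt S\rceil$.

**Algorithm 1.** Start at $x^0=0$. For $k=0,\dots,J-1$:

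1. If $S$ divides $k$, obtain $g^k$ from a checkpoint at $x^k$.
2. Otherwise, let $2^\ell$ be the largest power of two dividing $k$, and set $g^k=g^{k-2^\ell}+\mathrm{Est}(x^k,x^{k-2^\ell};r_\ell)$.
3. Set $x^{k+1}=x^k-\gamma g^k$.

Output a uniformly random one of $x^0,\dots,x^{J-1}$.

## 4 Complexity Results

Our main theorem places no limit on the number of sampled rounds.

**Theorem 4.1.** There is a universal $c_0>0$ with the following property. Fix either assumption, $\delta>0$, and integers $R\ge1$ and $1\le N\le c_0\beta(\delta/R)T$. For every method there are an instance and an attack such that, with probability at least $0.99$, one of these events occurs:

1. the method uses more than $N$ checkpoints;
2. some client takes part in more than $R$ sampled rounds;
3. $\|\nabla f(\hat x)\|>2\varepsilon$.

If the method is anonymous and $C\le\delta n/2$, the statement holds with $R=1$ and event 2 deleted. Under Assumption 2.2, $m$ can be any integer that is at least $32Rb\log_2(2T)/\delta$.

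Every message in the attack is one that a regular client could send for another admissible objective. Under Assumption 2.1, clipping at radius $L\|x-y\|$ therefore never changes it.

Define
$$\bar K=\frac1p+T\left(1+\frac1{\sqrt{pCb}}+\frac\beta p\right).$$

**Theorem 4.2.** Under either assumption and for every $n\ge C$, Algorithm 1 with suitable $\gamma$ and $J$ shows that $K^*=O(\bar K)$.

Under Assumption 2.1 with $b=1$, the $f_i$ may also be different. If checkpoints have mean squared error at most $\zeta_0^2$, the same budget gives $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2+2\zeta_0^2$.

With $\zeta^2$-heterogeneous clients and a $(\delta,c)$-robust aggregator, as in Malinovsky et al., one has $\zeta_0^2=O(c\delta\zeta^2)$. Their neighborhood is larger by a factor $1/p$.

**Theorem 4.3.** Under either assumption, $K^*=\Theta(\bar K)$ whenever $n\ge(C\bar K)^{3/2}$. Among anonymous methods, the same holds whenever $C\le\delta n/2$.

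For fixed $\delta>0$ and $b$, the complexity is thus $\Theta(T/p)$. It falls to $O(1/p+T/\sqrt p)$ if the Byzantine clients are removed (Theorem 4.2), or if all clients participate under known identities (Rammal et al., 2024, Theorem 2.1). The latter result also shows that some restriction on returning clients is necessary.

The same separation appears in the dependence on the dataset size.

**Corollary 4.4.** Fix $\delta>0$. Suppose Assumption 2.2 holds, $C\le\delta n/2$, and $\log_2^3(2T)\le m\le T^3$. Consider anonymous methods that reach accuracy $\varepsilon$ with one batch size $b$, at most $N$ checkpoints and at most $K$ sampled rounds. Their least parallel work $mN+bK$, optimized over $b$, is $\Theta(m^{2/3}T)$.

Either difficulty alone allows $O(m+\sqrt m\,T)$ (Li et al., 2021; Rammal et al., 2024).

## 5 Conclusion and Future Work

The factor $1/p$ in the guarantee for Byz-VR-MARINA-PP is inherent to its communication pattern. For identical objectives and uncompressed messages, our bounds determine the optimal dependence on $p$, $C$, $b$ and $\delta$.

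We do not treat compression, the Polyak–Łojasiewicz case, or the optimal rate when identified clients return often. Under Assumption 2.1, our lower bound uses very large $m$, and our estimator for $b>1$ uses all $b$ vectors and is not known to be computationally efficient. Neither limitation applies under Assumption 2.2.

## References

- Allouah et al. (2024). Byzantine-robust federated learning: Impact of client subsampling and local updates. arXiv:2402.12780.
- Arjevani, Carmon, Duchi, Foster, Srebro, Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Math. Program.*
- Asi, Feldman, Koren, Talwar (2021). Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. *ICML*.
- Carmon, Duchi, Hinder, Sidford (2020). Lower bounds for finding stationary points I. *Math. Program.*
- Gorbunov, Horváth, Richtárik, Gidel (2023). Variance reduction is an antidote to Byzantines. *ICLR*.
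- Hoeffding (1963). Probability inequalities for sums of bounded random variables. *JASA*.
- Huber (1964). Robust estimation of a location parameter. *Ann. Math. Statist.*
- Karimireddy, He, Jaggi (2021). Learning from history for Byzantine robust optimization. *ICML*.
- Li, Bao, Zhang, Richtárik (2021). PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*.
- Malinovsky, Richtárik, Horváth, Gorbunov (2023). Byzantine robustness and partial participation can be achieved at once: Just clip gradient differences. arXiv:2311.14127.
- Otsuka, Takezawa, Yamada (2025). Delayed momentum aggregation. arXiv:2509.02970.
- Ou, Paudice, Wang (2026). Finding stationary points in fixed dimension. arXiv:2612.42959.
- Peng, Tang, Jia (2026). Dense weak hiding. arXiv:2609.00045.
- Qiao, Valiant (2018). Learning discrete distributions from untrusted batches. *ITCS*.
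- Rammal, Gruntkowska, Fedin, Gorbunov, Richtárik (2024). Communication compression for Byzantine robust learning. *AISTATS*.
- Shi, Peng, Yuan, Wang, Ling (2025). Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity. arXiv:2503.16337.
- Shtarkov (1987). Universal sequential coding of single messages. *Probl. Inf. Transm.*
- Wu et al. (2026). Gradient-Hessian query tradeoffs: Matching lower bounds in logarithmic dimension. arXiv:2610.22208.
- Zhou, Xu, Gu (2018). Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*.
- Zhou, Liu, Suzuki (2026). Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689.

## A Useful Facts

**(F1)** (Li et al., 2021, Lemma 2.) If $f$ is $L$-smooth and $x^+=x-\gamma g$, then
$$f(x^+)\le f(x)-\tfrac\gamma2\|\nabla f(x)\|^2-\left(\tfrac1{2\gamma}-\tfrac L2\right)\|x^+-x\|^2+\tfrac\gamma2\|g-\nabla f(x)\|^2.$$

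**(F2)** (Hoeffding, 1963.) The average of $M$ independent $[0,1]$-valued variables exceeds its mean by at least $t$ with probability at most $e^{-2Mt^2}$. This remains true for independent groups, each sampled without replacement.

**(F3)** A random sign with mean $a$ has KL divergence at most $a^2$ from an unbiased sign. Also $\mathrm{TV}\le\sqrt{\mathrm{KL}}$, and $P(A)\ln(1/P'(A))\le\mathrm{KL}(P\|P')+\ln2$ for every event $A$.

## B Analysis of the Lower Bounds

### B.1 Technical Lemmas

**Proof of Proposition 3.1.** Direct differentiation gives
$$\|\nabla s_{I,v}\|\le7/w_\ell,\qquad\|\nabla^2s_{I,v}\|\le3/w_\ell^2,\qquad\langle\nabla_{x_I}s_{I,v},e_v\rangle\ge1/w_\ell.\tag{3}$$
If $s_{I,v}\ge0$, then $\langle e_v,x_I\rangle\ge\frac34\rho_I>\frac34\|x_I\|$. Since $\|e_v+e_{v'}\|\le3/2$ for $v\ne v'$, *each block has at most one nonnegative score*. In particular $0\le\chi_I\le1-\theta(s_I-1)$.

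*(a)* Induction gives $0\le W_I\le D_\ell$ and $0\le V_I\le D_\ell+8w_\ell$. Since $\sum_\ell w_\ell2^{-\ell}<\infty$, we have $D_\ell=O(2^\ell)$. The claim follows because $F_0$ is minimized at zero.

*(b)* Each of the three summands of $u_{I,v}$ in (2) is a constant of size $O(2^\ell)$ times a product of $[0,1]$-valued factors. There are at most three factors at each level $k\ge\ell-1$ and none at lower levels. By (3), a level-$k$ factor has gradient $O(1/w_k)$ and Hessian $O(1/w_k^2)$. This includes the cutoffs, in which at most one summand is locally nonconstant. Hence
$$\|\nabla^2u_{I,v}\|\le O(2^\ell)\Big(\sum_{k\ge\ell-1}w_k^{-1}\Big)^2=O\big((2/3)^\ell\big).$$

If $u_{I,v}(x)=0$, each summand has a vanishing factor. That factor evaluates $\theta$, $\kappa$ or $\varphi$ on a closed half-line where the function is constant. All derivatives of the factor therefore vanish at $x$.

*(c)* Suppose $I$ is not a singleton. Activity of $(I,v)$ requires $s_{I,v}>0$ or $s_{I^+,v}>2$, and each condition holds for at most one $v$.

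Suppose $I=\{t\}$ with $t>1$, and let $J$ be the smallest dyadic interval containing $t-1$ and $t$. Then $\Gamma_I$ contains the gate of $J^-$, whose positivity determines the first $t-1$ bits of $v$. The interval $\{1\}$ has only two labels. So every interval has at most two active labels.

Now let $I$ lie to the left of $I'$ on the same level, and suppose both have active labels. Let $J$ be the smallest dyadic interval containing both. Activity at $I'$ forces some score of $J^-$ above $2$, so $\chi_{J^-}=0$. If $I\ne J^-$, this cutoff is a factor of $\Gamma_I$, a contradiction. Thus $I$ and $I'$ are the two halves of $J$. Each level therefore has at most two intervals with active labels.

*(d)* Uniqueness of $\sigma$ follows from uniqueness of the nonnegative score. Regard $V=V_{[H]}$ as a function of the scores. For a false label $v$,
$$\frac{\partial V}{\partial s_{I,v}}=-\Gamma_I\theta'(s_{I,v}-1)W_I\le0,\tag{4}$$
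and this derivative is zero if $s_{I,v}<0$.

The true score also enters the parent interval through $\psi_I$, with a nonnegative coefficient. Dropping that contribution and the nonnegative term $\Gamma_I\theta'(s_I-1)(D_\ell-W_I)$ gives
$$\frac{\partial V}{\partial s_I}\ge\Gamma_Iw_\ell\big[\chi_I\psi_{I^+}\varphi'(s_I)+\kappa'(s_I)\big]\ge0.\tag{5}$$
Assume $s_{[H]}<3$. There are three cases.

*Case 1: some false score $s_{I,v}$ is nonnegative.* Move $x_I$ in direction $e_v$. This score increases. The true score has derivative at most $(\frac12-\frac94)/w_\ell<0$, and the other false scores of the block are negative. By (4) and (5), the derivative of $V$ is nonpositive. The derivative of $F_0$ is $\langle e_v,x_I\rangle/\rho_I\ge3/4$, so $\|\nabla F_\sigma\|\ge3/4$.

*Case 2: all false scores are negative and some $s_I<-4$.* We have
$$\langle\nabla_{x_I}s_I,x_I\rangle=s_I+3w_\ell/\rho_I<0.$$
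Thus $V$ has nonnegative derivative in direction $-x_I/\|x_I\|$. Since $s_I=-3$ at the origin, (3) gives $\|x_I\|\ge w_\ell/7$. So $F_0$ decreases in this direction at rate $\|x_I\|/\rho_I\ge1/\sqrt{50}>1/8$.

*Case 3: all false scores are negative and all $s_I\ge-4$.* Choose $I$ of smallest level with $\Gamma_I=1$ and $s_I<3$. Such an interval exists because $[H]$ qualifies.

If $s_I\ge1$, then $\kappa'(s_I)\ge2$. Otherwise $\chi_I=1$ and $\varphi'(s_I)\ge2$, and we claim that $\psi_{I^+}=1$. For singletons this is the convention. For other intervals $\Gamma_{I^-}=1$, so minimality gives $s_{I^-}\ge3$. Then $\Gamma_{I^+}=1$, and minimality gives $s_{I^+}\ge3$, proving the claim.

In both situations (5) is at least $2w_\ell$. By (3), the derivative of $F_\sigma$ in direction $e_{\sigma_I}$ of block $I$ is at most $1-2=-1$. ∎

A *probe* at $x$ returns all true pairs active at $x$. By (2) and part (b), it determines $\nabla F_\sigma(x)$.

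**Lemma B.1.** Let $\sigma$ be uniform. A randomized algorithm that makes $N\le H/16$ probes finds a point with $\|\nabla F_\sigma\|<1/8$ with probability at most $2^{-H/2}$.

*Proof.* Fix the algorithm's randomness. Number the $2H-1$ intervals in nondecreasing order of right endpoint. Let $i_k$ be the largest number of an interval returned by the first $k$ probes, or $0$ if there is none. When $i_k>i_{k-1}$, part (c) lets one bit identify the true label of interval $i_k$ among those active at the $k$-th probe.

The sequence $(i_k)$ and these bits determine the run, by induction on $k$. Indeed, the true label of interval $i_k$ determines those of all earlier intervals, and no later interval is returned. The number of possible outputs is therefore at most
$$\binom{2H+N}{N}2^N\le(33/32)^{2H}\,66^N\le2^{H/2}.$$
The first inequality follows from the binomial expansion of $(1+1/32)^{2H+N}$. By part (d), each output succeeds for at most one of the $2^H$ strings. ∎

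**Datasets.** Fix $a\in(0,1]$ and put $a_\ell=a(5/6)^\ell$. Then $\sum a_\ell\le6a$ and $\sum a_\ell^2\le4a^2$. All clients receive the same components.

*Under Assumption 2.1*, take $a$ rational and use
$$F_0-\sum_{I,v}\frac{\xi_{I,v}}{a_{\ell(I)}}u_{I,v}.\tag{6}$$
Here the $\xi_{I,v}$ are independent signs, with mean $a_{\ell(I)}$ for true pairs and mean zero for false pairs. All probabilities are rational, so this is the uniform distribution on a finite list of components.

*Under Assumption 2.2*, put $q_\ell=\lceil ma_\ell^2\rceil/m$ and let component $j$ be
$$F_0-\sum_I\frac{\mathbf 1\{j\le mq_{\ell(I)}\}}{q_{\ell(I)}}u_{I,\sigma_I}.\tag{7}$$

Both datasets average to $F_\sigma$. The function $F_0$ is $1$-smooth. Parts (b) and (c), with Minkowski's inequality for (7), show that the respective assumption holds with constant
$$1+\sum_\ell4c_1(2/3)^\ell/a_\ell\le c_2/a,\qquad c_2=1+20c_1.$$

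**Scaling.** Replace each component $F$ by $24\varepsilon\lambda F(\cdot/\lambda)$, where $\lambda=24c_2\varepsilon/(aL)$. The smoothness constant becomes $L$. Put $c_3=576c_1c_2$, and choose
$$H=\text{the largest power of two not exceeding }aT/c_3.\tag{8}$$
The initial gap is then at most $\Delta$. Moreover, $\|\nabla f(\hat x)\|\le2\varepsilon$ implies $\|\nabla F_\sigma(\hat x/\lambda)\|<1/8$. We suppress this scaling below.

For a query $(x,y)$, let $P_\sigma$ be the finitely supported law of a regular client's message. Define the Shtarkov (1987) sum $Z=\sum_z\max_\sigma P_\sigma(z)$.

**Lemma B.2.** For every $(x,y)$, dataset (6) has $Z\le e^{48a\sqrt b}$, and dataset (7) has $Z\le1+32ba^2+8b(h+1)/m$.

*Proof.* Only pairs active at $x$ or $y$ affect the message. There are at most eight per level, and this list does not depend on $\sigma$.

For (6), the message is a fixed function of the $b$ signs drawn for each listed pair. Applying a fixed function cannot increase $Z$. The signs of different pairs are independent. For a level-$\ell$ pair they have one of two laws, at total variation distance at most $a_\ell\sqrt b$ by (F3). The pointwise maximum of these two laws has mass at most $1+a_\ell\sqrt b$. Hence
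$$Z\le\prod_\ell(1+a_\ell\sqrt b)^8\le e^{48a\sqrt b}.$$

For (7), condition on the $b$ indices. Let $k$ count the levels whose indicator is nonzero for at least one index. The message is determined by which of at most $8k$ listed pairs are true. This subset is empty or is determined by its last element in the order of Lemma B.1. So the message takes at most $1+8k$ values as $\sigma$ varies, and
$$Z\le1+8\,\mathbb Ek\le1+8b\sum_\ell q_\ell.$$
Finally, $q_\ell\le a_\ell^2+1/m$. ∎

### B.2 Main Results

**Proof of Theorem 4.1.** Put $\delta'=\delta/(2R)$. For (6), choose a rational $a\in[\delta'/(96\sqrt b),\delta'/(48\sqrt b)]$. For (7), choose $a=\frac18\sqrt{\delta'/b}$.

In both cases $a\ge\beta(\delta/R)/192$. With $c_0=1/(6144c_3)$, the choice (8) gives $16N\le H\le T$. Lemma B.2 and the condition on $m$ give $Z\le e^{\delta'}\le1/(1-\delta')$.

For each query $(x,y)$, define
$$\nu(z)=\frac{\max_\sigma P_\sigma(z)}Z,\qquad Q_\sigma=\frac{\nu-(1-\delta')P_\sigma}{\delta'}.$$
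The bound on $Z$ makes $Q_\sigma$ a probability distribution. The mixture $(1-\delta')P_\sigma+\delta'Q_\sigma$ equals $\nu$, which does not depend on $\sigma$. Draw $\sigma$ uniformly.

*Identified clients.* Before the run, mark each pair $(i,r)\in[n]\times[R]$ independently with probability $\delta'$. Declare a client Byzantine if it has a mark. On its $r$-th participation, client $i$ samples from $Q_\sigma$ if $(i,r)$ is marked, and behaves regularly otherwise.

Stop the run just before event 1 or 2 would occur. Until then, every message uses a fresh mark. Conditionally on $\sigma$, the server's past view and the current cohort, the messages are therefore independent with law $\nu$.

Consequently the server's whole view, including identities, can be simulated with $N$ probes. By Lemma B.1, the probability that none of the three events occurs is at most $2^{-H/2}\le2^{-8}$.

The expected number of Byzantine clients is at most $\delta n/2$. Their number is thus at most $\delta n$ with probability at least $1/2$. Conditioning on this raises the preceding bound to at most $2^{-7}<0.01$. Averaging fixes a suitable $\sigma$ and an admissible set of marks.

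*Anonymous clients.* Fix any $\lfloor\delta n\rfloor$ Byzantine clients, and reveal each cohort one member at a time. Given everything revealed so far, the next member is Byzantine with probability
$$\pi\ge\frac{\lfloor\delta n\rfloor-C+1}n\ge\frac\delta2=\delta'.$$
If it is Byzantine, it samples from $Q_\sigma$ with probability $\delta'/\pi$ and otherwise behaves regularly. Every message again has conditional law $\nu$, for any number of rounds. Lemma B.1 and averaging finish the proof. ∎

**Proof of Theorem 4.3.** The upper bound is Theorem 4.2, whose method is anonymous. For the lower bound, take a method satisfying Definition 2.3 and put $N=\lfloor pK\rfloor$. We may assume $K\le\bar K$. By Markov's inequality, the method *succeeds*, meaning $\|\nabla f(\hat x)\|\le2\varepsilon$, with probability at least $3/4$. We treat the four terms of $\bar K$ separately.

*The term $1/p$.* The functions $\frac L2(x\pm\sqrt{2\Delta/L})^2$ have identical gradient differences. At every point, their squared gradients average at least $2L\Delta>\varepsilon^2$. Hence $N\ge1$.

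*The term $T$.* Take $a=1$ in the scaling and let every component equal $f$. Two probes simulate a sampled round. Lemma B.1 and (8) give $N+2K\ge T/(32c_3)$.

*The term $T/\sqrt{pCb}$.* Use (6) without Byzantine clients, with rational $a$ satisfying $p/(4Cb)\le a^2\le p/(Cb)$. Suppose $aT/c_3\ge400pK$, so that $H\ge200pK$.

Let $P$ be the joint law of uniform $\sigma$ and the run. Let $P'$ be that law when sampled rounds use only unbiased signs and checkpoints are unchanged. The chain rule and (F3) give
$$\mathrm{KL}(P\|P')\le8KCb\sum_\ell a_\ell^2\le32pK.$$
Under $P'$, success has probability at most $2^{-H/2}$ by Lemma B.1. Since $pK\ge1$, (F3) yields
$$P(\text{success})\le\frac{32pK+\ln2}{100pK\ln2}<\frac12,$$
a contradiction. Thus $K=\Omega(aT/p)=\Omega(T/\sqrt{pCb})$.

*The term $\beta T/p$.* If $n\ge(C\bar K)^{3/2}$, some client is sampled three times with probability at most $n\binom K3(C/n)^3\le1/6$. Since $1/6+1/4<0.99$, Theorem 4.1 with $R=2$ forces $N>c_0\beta(\delta/2)T$. For anonymous methods, apply the anonymous part of that theorem. ∎

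**Proof of Corollary 4.4.** The bounds $N\ge1$ and $N+2K=\Omega(T)$ above hold for every $m$.

If $b\le\delta m^{2/3}/32$, the condition on $m$ in Theorem 4.1 holds. Hence $mN=\Omega(mT/\sqrt b)=\Omega(m^{2/3}T)$. Otherwise,
$$mN+bK\ge\tfrac\delta{32}m^{2/3}(N+K)=\Omega(m^{2/3}T).$$

For the upper bound, take $b=\lceil m^{2/3}\rceil$ and $p=m^{-1/3}$ in Theorem 4.2. Then $K=O(T)$ and $N=O(m^{-1/3}T)$. ∎

## C Analysis of the Method

### C.1 Technical Lemmas

Write $|Y|_2=(\mathbb E\|Y\|^2)^{1/2}$, and let $\mathrm{clip}_\tau$ denote projection onto the ball of radius $\tau$ centered at zero.

**Lemma C.1.** There is an anonymous estimator such that, conditionally on the past and for every attack,
$$\big|\mathrm{Est}(x,y;r)-(\nabla f(x)-\nabla f(y))\big|_2\le\alpha(r)L\|x-y\|,$$
where $\alpha(r)=c_4\big(\beta+(rCb)^{-1/2}+e^{-r/256}\big)$ and $c_4$ is universal. Under Assumption 2.1 with $b=1$, this also holds for different $f_i$.

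*Proof.* Return zero if $x=y$. Otherwise divide all vectors by $L\|x-y\|$, so that the target $\mu$ lies in the unit ball. Let $M=rC$, and let $\hat\delta$ be the fraction of Byzantine messages. Then $|\hat\delta|_2\le\delta+\sqrt{\delta/M}$.

*Assumption 2.1 with $b=1$.* Clip the messages to the unit ball and average them. Given the Byzantine positions, each cohort's regular members are a uniform sample without replacement from the regular clients. The sum of all regular deviations from $\mu$ therefore has second moment at most $M$. The error has $|\cdot|_2$-norm at most $M^{-1/2}+2|\hat\delta|_2$. This argument does not require identical $f_i$.

*A pilot estimate.* In the remaining cases $f_i=f$. For the analysis, attach to each Byzantine position a fresh message of a fixed regular client. Given the cohorts, the resulting uncorrupted vectors $X_{i,j}$, for $i\le M$ and $j\le b$, are independent. They have mean $\mu$ and second moment at most $1$. Their batch averages $Y_i$ satisfy $\mathbb E\|Y_i-\mu\|^2\le1/b$. We write $\hat X_{i,j}$ and $\hat Y_i$ for the received versions.

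Let $\mathcal E$ be the event that $\hat\delta<3/8$ and fewer than $M/8$ of the $Y_i$ are farther than $4/\sqrt b$ from $\mu$. Chebyshev's inequality and (F2) give $\mathbb P(\mathcal E^c)\le2e^{-M/128}$.

Choose $z_0$ in the unit ball within $4/\sqrt b$ of more than half of the $\hat Y_i$, and take $z_0=0$ if no such point exists. On $\mathcal E$, the point $\mu$ qualifies. Two majorities intersect, so $\|z_0-\mu\|\le8/\sqrt b$.

Both estimators below lie in the unit ball. Thus $\mathcal E^c$ contributes $O(e^{-M/256})$ to the error, and it remains to bound the error on $\mathcal E$.

*Assumption 2.2.* We use one step of centered clipping (Karimireddy et al., 2021). Put $\tau=(b(\delta+1/M))^{-1/2}$ and
$$\hat\mu=\mathrm{clip}_1\Big(z_0+\frac1M\sum_i\mathrm{clip}_\tau(\hat Y_i-z_0)\Big).$$
Let $U_i=(\|Y_i-\mu\|+8/\sqrt b-\tau)_+$. On $\mathcal E$,
$$\|\hat\mu-\mu\|\le\Big\|\frac1M\sum_iY_i-\mu\Big\|+2\tau\hat\delta+\frac1M\sum_iU_i.$$
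Given the cohorts, the $U_i$ are independent and $\mathbb EU_i^2\le81/b$. Also $\mathbb EU_i\le81/(4b\tau)$, because $(t-\tau)_+\le t^2/(4\tau)$. The right side therefore has $|\cdot|_2$-norm at most
$$\frac{10}{\sqrt{Mb}}+3\tau\Big(\delta+\frac1M\Big)+\frac{81}{4b\tau}=O\Big(\sqrt{\frac{\delta+1/M}b}\Big).$$

*Assumption 2.1 with general $b$.* Clip every $\hat X_{i,j}$ to the unit ball, which leaves regular messages unchanged. Put $\tau=1/(16\sqrt b)$ and $\mathbf i=\sqrt{-1}$. For $\|u\|=1$ and $\|z\|\le1$, define
$$\Psi(u,z)=\frac1M\sum_i\operatorname{Im}\prod_{j=1}^b\big(1+\mathbf i\tau\langle u,\hat X_{i,j}-z\rangle\big).$$
Every product has modulus at most $(1+4\tau^2)^{b/2}\le2$. Let $\hat\mu$ minimize $\sup_u|\Psi(u,z)|$ subject to $\|z\|\le1$ and $\|z-z_0\|\le8/\sqrt b$.

Consider the tensors
$$E_k=\frac1M\sum_i\ \sum_{j_1<\dots<j_k}(X_{i,j_1}-\mu)\otimes\dots\otimes(X_{i,j_k}-\mu),\qquad1\le k\le b,$$
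with the Frobenius norm. Their summands are orthogonal in $L^2$ and have second moment at most $1$. Hence $|E_k|_2\le b^{k/2}/\sqrt M$.

On $\mathcal E$, for feasible $z$, the number $\eta=\tau\langle u,\mu-z\rangle$ satisfies $|\eta|\le1/b$, so $|1+\mathbf i\eta|^b\le2$. Replacing $\hat X$ by $X$ changes $\Psi$ by at most $4\hat\delta$. The average of the uncorrupted products expands as
$$(1+\mathbf i\eta)^b+\sum_{k=1}^b(1+\mathbf i\eta)^{b-k}(\mathbf i\tau)^k\langle u^{\otimes k},E_k\rangle.$$
Thus, simultaneously for all $u$ and all feasible $z$,
$$\big|\Psi(u,z)-\operatorname{Im}(1+\mathbf i\eta)^b\big|\le\Xi:=4\hat\delta+2\sum_{k=1}^b\tau^k\|E_k\|,\qquad|\Xi|_2\le4\delta+\frac3{\sqrt M}.$$

On $\mathcal E$, the point $\mu$ is feasible and has objective at most $\Xi$. Hence so does $\hat\mu$. If $\hat\mu\ne\mu$, take $z=\hat\mu$ and $u=(\mu-\hat\mu)/\|\mu-\hat\mu\|$. Then $0\le\eta\le1/b$, and
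$$2\Xi\ge\operatorname{Im}(1+\mathbf i\eta)^b\ge\sin(b\arctan\eta)\ge b\eta/2.$$
Therefore $\|\hat\mu-\mu\|\le64\,\Xi/\sqrt b$, which proves the lemma. ∎

### C.2 Main Results

**Proof of Theorem 4.2.** All sums over $\ell$ run over $0\le\ell<\log_2S$. An epoch of $S$ steps uses one checkpoint. Its number of sampled rounds is
$$\sum_\ell\frac S{2^{\ell+1}}r_\ell\le\frac S2\sum_\ell\Big(2^{-\ell/2}+\frac{2^{\ell/2}}{\sqrt S}+2^{-\ell}\Big)\le4S.$$
Using $r_\ell\ge2^{\ell/2}$ for the exponential term of $\alpha$, and $r_\ell\ge2^{3\ell/2}/\sqrt S$ for its sampling term, gives
$$\Lambda:=\sum_\ell2^\ell\alpha(r_\ell)=O\Big(1+\sqrt{\frac S{Cb}}+S\beta\Big).$$
Take $\gamma=1/(L(1+2\Lambda))$. Let $J$ be the least multiple of $S$ that is at least $2T(1+2\Lambda)$.

The error $g^k-\nabla f(x^k)$ is the last checkpoint's error plus $\sum_\ell e_\ell^k$. Here $e_\ell^k$ is the error of the call to $\mathrm{Est}$ at the odd multiple $j$ of $2^\ell$ with $j\le k<j+2^\ell$. It is zero if no such $j$ exists.

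Each level-$\ell$ call affects $2^\ell$ values of $k$. By Lemma C.1 and Cauchy–Schwarz, its mean squared error is at most
$$\alpha(r_\ell)^2L^2\,2^\ell\sum_{i=j-2^\ell}^{j-1}\mathbb E\|x^{i+1}-x^i\|^2.$$
For fixed $\ell$, these summation windows are disjoint. With $\Sigma=\sum_{k<J}\mathbb E\|x^{k+1}-x^k\|^2$, we obtain
$$\sum_{k<J}\mathbb E\|e_\ell^k\|^2\le4^\ell\alpha(r_\ell)^2L^2\Sigma.$$
Minkowski's inequality over the levels gives
$$\sum_{k<J}\mathbb E\|g^k-\nabla f(x^k)\|^2\le2L^2\Lambda^2\Sigma+2J\zeta_0^2,$$
where $\zeta_0=0$ for exact checkpoints.

Now sum (F1) over $k<J$. Since $L\gamma+2L^2\Lambda^2\gamma^2\le1$, the coefficient of $\Sigma$ is nonpositive. Hence
$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{2\Delta}{\gamma J}+2\zeta_0^2\le\varepsilon^2+2\zeta_0^2.$$
The method uses at most $K=4J=O(\bar K)$ sampled rounds and $J/S\le pK$ checkpoints. ∎
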